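# The Fourth-Moment Threshold in Statistically Meaningful Geometry: Curvature Barrier and Universal Realization of the Base Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Niu, Tong and Yau model an over-parameterized system by a submersion from the Orlicz manifold of densities onto a finite-dimensional base, with Fisher–Rao isometric horizontal lifts. We show that the possible base geometries depend sharply on the integrability of these lifts. If the lifts have finite fourth moments, the base has sectional curvature at least $1/4$. Below four moments no local restriction remains. For every $p<4$, every ball of radius less than $\pi/2$ in every complete Riemannian manifold is covered by a smooth, exactly isometric submersion with lifts in $L^p$. Its domain is an open convex set containing all densities with bounded logarithm. With square-integrable lifts, the domain can be the whole Orlicz manifold. In particular, there are smooth multivariate functionals whose efficient covariance is the identity at every density. This requires infinitely many outcomes: on every finite sample space, the extreme eigenvalues of that covariance over the simplex have ratio greater than $1.03$.

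**Key Phrases:** Orlicz Statistical Manifolds; Riemannian Submersions; Influence Functions; O'Neill's Inequality; Nash Iteration; Covariance Stabilization.

## 1. Introduction: The Isometric Lift and the Geometry of the Base

### 1.1 The Hypothesis Behind the Two-Fold Inference Paradigm

Statistically Meaningful Geometry (SMG) [1] studies a submersion $\Pi:\mathcal M\to\mathcal B$ from the Pistone–Sempi manifold onto a finite-dimensional base. (We reserve $\pi$ for the number.) The vertical space SID is $\ker d\Pi$, and the horizontal space SVD$\chi$ is its Fisher–Rao orthogonal complement. The natural-gradient equivalence and the learning-embedding theorem of [1] both use the hypothesis that the horizontal lift is an isometry. The reach of these results therefore depends on which Riemannian manifolds can be bases.

The Fisher–Rao metric has constant curvature $1/4$ [2], so O'Neill's formula [3] suggests that every base has curvature at least $1/4$. However, the Orlicz tangent space is not complete for this metric. A lift may exist only in $L^2$, and the great circle that it generates may leave the positive densities at once. We determine how many moments the curvature bound needs, and what happens without them.

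### 1.2 A Snapshot of the Results

| Sample space | Domain | Lifts | Conclusion |
|---|---|---|---|
| any | any open set | $L^4$ | The base has curvature $\ge 1/4$ (Theorem 1). |
| nonatomic | an open convex set containing all bounded log-densities | $L^p$, any $p<4$ | Every geometry occurs (Theorem 5b). |
| infinite | all of $\mathcal M$ | $L^2$ | Every geometry occurs (Theorem 5a). |
| finite | all of $\mathcal M$ | bounded | A Euclidean base of dimension $\ge2$ is impossible, even approximately (Theorem 2). |

"Every geometry occurs" means that the image can be made to contain any prescribed ball of radius $R<\pi/2$ in a complete Riemannian manifold, and to lie in an arbitrarily small neighborhood of that ball. The constants $4$, $1/4$ and $\pi/2$ are all optimal.

### 1.3 How the Results Go Beyond Earlier Work

#### 1.3.1 Beyond the SMG Splitting

In [1], the orthogonal complement of SID is asserted to lie in the Orlicz tangent space for every smooth submersion. Theorem 1 shows that this property, together with the isometry, severely restricts the base. Theorem 5 shows that the property can fail even for smooth isometric submersions, and that the local restriction then disappears entirely. Our statements concern open subsets of the full manifold $\mathcal M$, not proper submodels.

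#### 1.3.2 Beyond O'Neill's Inequality

In finite dimensions, low regularity does not defeat the curvature bound. A $C^1$ Riemannian submersion of complete manifolds is a submetry, hence $C^{1,1}$ [4], and O'Neill's inequality holds at that regularity [5].

The closest infinite-dimensional work is that of Micheli, Michor and Mumford [6]. They use the same notion of Riemannian submersion as we do, with lifts in the Hilbert completion, and extend O'Neill's formula to manifolds that they call robust. The formula involves differentiating one lift along another. Our examples restrict to the manifold of bounded log-densities, which is robust. Thus the curvature inequality needs a condition on the lifts as well as on the total space. We know of no earlier moment threshold or realization theorem of this kind.

#### 1.3.3 Beyond Covariance Stabilization

Holland [7] proved that the trinomial family has no covariance-stabilizing reparameterization, and Song [8] proved his conjecture for the general multinomial. Theorem 2 allows arbitrarily many nuisance directions and gives a gap independent of their number. Theorem 5 shows that the obstruction vanishes on every infinite sample space.

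#### 1.3.4 Sources of the Methods

Correcting a metric defect at successively smaller scales is Nash's idea [9]. Absorbing the leading error to improve the exponent goes back to Källén [10]. Lifting tripods is the standard way to pass lower curvature bounds through submetries; see [11]. The fixed-point argument for Theorem 2 is modeled on Lewis's change of density [12].

### 1.4 Plan of the Paper

Section 2 fixes the framework. Sections 3 and 4 prove the two lower bounds. Section 5 solves the isometry equation on a thin infinite-dimensional cube. Section 6 maps the densities into that cube without changing the covariance structure. Section 7 combines the two constructions.

## 2. The Framework of Isometric Statistical Submersions

### 2.1 The Non-Parametric Total Manifold

Let $(\mathcal X,\mu)$ be a probability space and let $\Phi(u)=\cosh u-1$. The total space is the component of the density $1$ in the Pistone–Sempi manifold [13, 14]:
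$$
\mathcal M=\Big\{f>0:\ \int f\,d\mu=1,\ \int (f^{1+\delta}+f^{-\delta})\,d\mu<\infty\text{ for some }\delta>0\Big\}.
$$
Write $P_f$ and $\mathbb E_f$ for probability and expectation under $f$, and put $f_u=fe^u/\mathbb E_fe^u$. The tangent space at $f$ is the centered part of $L^\Phi(f)$, and $u\mapsto f_u$ is a chart on its open unit ball. The spaces $L^\Phi(f)$ coincide, have equivalent norms, and embed in $L^p(f)$ for every $p<\infty$.

The Fisher–Rao norm is the $L^2(f)$ norm. The map $f\mapsto2\sqrt f$ is an isometric immersion into the sphere of radius $2$ in $L^2(\mu)$. We put
$$
d_{\rm FR}(f,f')=2\arccos\int\sqrt{ff'}\,d\mu .
$$

For $s>1$ let
$$
\mathcal M_s=\Big\{f\in\mathcal M:\ \int(f^{s'}+f^{-s'})\,d\mu<\infty\text{ for some }s'>s\Big\}.
$$
This set is convex and contains every density with bounded logarithm. By Hölder's inequality it is open, and the moments of order $\pm s$ are locally bounded on it. Hölder's inequality also gives
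$$
\mu(A)^{1+1/s}\big/\|1/f\|_{L^s(\mu)}\le P_f(A)\le\|f\|_{L^s(\mu)}\,\mu(A)^{1-1/s}.\tag{2.1}
$$
In the same way, every point of $\mathcal M$ has a neighborhood on which, for some constants $C$ and $k$,
$$
C^{-1}\mu(A)^{k}\le P_f(A)\le C\mu(A)^{1/k}\qquad\text{for all }A.\tag{2.2}
$$

### 2.2 Influence Functions and Horizontal Lifts

**Definition 1.** Let $\mathcal U\subset\mathcal M$ be open and let $(\mathcal N,g)$ be a smooth Riemannian manifold of dimension $d$. A $C^1$ map $\Pi:\mathcal U\to\mathcal N$ has *influence function* $\psi_f$ if $\psi_f\in L^2(f;T_{\Pi(f)}\mathcal N)$ is centered and
$$
d\Pi_f(v)=\mathbb E_f[v\psi_f]\qquad\text{for all tangent vectors }v.
$$
Its *efficient covariance* is $\Sigma_f=\mathbb E_f[\psi_f\psi_f^T]$. The map is an *isometric submersion* if
$$
\Sigma_f=g^{-1}(\Pi(f))\qquad\text{for all }f\in\mathcal U.
$$
It has *order $p$* if $\mathbb E_f|\psi_f|^p<\infty$ for every $f\in\mathcal U$. No uniform bound is required.

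Such a map is a submersion onto the open set $\mathcal B=\Pi(\mathcal U)$, and it does not increase the length of curves. The horizontal lift of $a\in T_{\Pi(f)}\mathcal N$ is $h_a=g(\psi_f,a)$. It satisfies
$$
\mathbb E_f[h_a\psi_f]=a,\qquad \mathbb E_fh_a^2=|a|^2 .
$$
The lifts form the orthogonal complement of $\ker d\Pi_f$ in centered $L^2(f)$. The isometric bundles of [1] are those whose lifts lie in $L^\Phi(f)$, so they have every finite order.

## 3. The Curvature Barrier at the Fourth Moment

### 3.1 Tripods and Truncated Lifts

**Lemma 1 (Tripod Inequality).** If $f_1,f_2,f_3$ lie within distance $t\le\pi$ of $f$, then two of them are at distance at most
$$
\Upsilon(t)=4\arcsin\Big(\tfrac{\sqrt3}2\sin\tfrac t2\Big)=\sqrt3\,t\Big(1-\frac{t^2}{96}+O(t^4)\Big).
$$

*Proof.* Pairing with $\sqrt f$ gives $\|\sum_i\sqrt{f_i}\|_{L^2(\mu)}\ge3\cos(t/2)$. Hence $\int\sqrt{f_if_j}\,d\mu\ge1-\frac32\sin^2(t/2)$ for some $i\ne j$. ∎

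**Lemma 2 (Almost Optimal Lifting).** Let $\Pi$ be an isometric submersion. Suppose that all unit horizontal lifts have fourth moment at most $C$ on a neighborhood $O$ of $f$. Fix $\Lambda\ge1$ and put
$$
\mathcal S_t=\{u\in L^\infty:\ \|u\|_\infty\le\Lambda,\ d_{\rm FR}(f,f_u)\le t\}.
$$
For all sufficiently small $t$:

1. $\Pi$ is $1$-Lipschitz on $\{f_u:u\in\mathcal S_t\}$.
2. Every point at distance $r=t(1-3Ct^2/\Lambda^2)$ from $\Pi(f)$ equals $\Pi(f_u)$ for some $u\in\mathcal S_t$.

*Proof.* A uniformly bounded sequence that tends to zero in probability tends to zero in $L^\Phi$, by dominated convergence. Hence, for small $t$, the set $O$ contains every $f'$ with $|\log(f'/f)|\le2\Lambda+1$ and $d_{\rm FR}(f,f')\le t$. For $u,u'\in\mathcal S_t$, the great-circle arc from $f_u$ to $f_{u'}$ is a smooth curve satisfying these two conditions. This proves (1).

For (2), let $\theta$ be the given point and put $M=\Lambda/t$. The metric
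$$
D(u,u')=\max\{\|u-u'\|_\infty/M,\ d_{\rm FR}(f_u,f_{u'})\}
$$
is equivalent to the supremum metric, and $\mathcal S_t$ is its closed ball of radius $t$ about $0$. Put $\varphi(u)=\operatorname{dist}(\Pi(f_u),\theta)$ and $c=1-2C/M^2$. Ekeland's variational principle [15] gives $u\in\mathcal S_t$ such that
$$
\varphi(u)+cD(0,u)\le\varphi(0)=r,\qquad \varphi(u')\ge\varphi(u)-cD(u,u')\quad\text{for all }u'\in\mathcal S_t.
$$
In particular, $D(0,u)\le r/c<t$.

Suppose that $\varphi(u)>0$. For small $t$, the function $\operatorname{dist}(\cdot,\theta)$ has a unit gradient at $\Pi(f_u)$. Let $h$ be its lift at $f_u$, and put $v=-h\mathbf 1_{\{|h|\le M\}}$. Then $D(u,u+\tau v)\le\tau+o(\tau)$ as $\tau\downarrow0$, while
$$
\frac{d}{d\tau}\Big|_{0}\varphi(u+\tau v)=-\mathbb E_{f_u}\big[h^2\mathbf 1_{\{|h|\le M\}}\big]\le-\Big(1-\frac C{M^2}\Big)<-c.
$$
This contradicts the choice of $u$. Hence $\varphi(u)=0$. ∎

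### 3.2 The Lower Bound

**Theorem 1 (The Fourth-Moment Barrier).** Let $\Pi:\mathcal U\to\mathcal N$ be an isometric submersion. Let $\mathcal U_-$ be the open set of $f$ such that some sectional curvature at $\Pi(f)$ is less than $1/4$. Then $\mathbb E_f|\psi_f|^4=\infty$ outside a meagre subset of $\mathcal U_-$. In particular, if $\Pi$ has order $4$, then $\mathcal B$ has sectional curvature at least $1/4$.

*Proof.* By duality,
$$
\max_{|a|=1}\|h_a\|_{L^4(f)}=\sup_{0\ne v\in L^\infty}\frac{|d\Pi_f(v-\mathbb E_fv)|}{\|v\|_{L^{4/3}(f)}}.
$$
The right side is a supremum of continuous functions of $f$, so its sublevel sets are closed. If it were finite on a non-meagre subset of $\mathcal U_-$, some sublevel set would have an interior point $f\in\mathcal U_-$. Lemma 2 would then apply at $f$, with some constant $C$.

Choose a plane of curvature $K<1/4$ at $\Pi(f)$. Follow three geodesics tangent to it, at mutual angles $2\pi/3$, for length $r$. The standard expansion of distance in normal coordinates shows that their endpoints are at mutual distances $\sqrt3\,r(1-Kr^2/24+O(r^3))$. Lemmas 1 and 2 therefore give
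$$
1-\frac{3Ct^2}{\Lambda^2}-\frac{Kt^2}{24}\le1-\frac{t^2}{96}+O(t^3).
$$
Letting $t\to0$ and then $\Lambda\to\infty$ yields $K\ge1/4$, a contradiction. The last assertion follows from Baire's theorem. ∎

**Example 1 (Multinomial and Gaussian Bases).** The cell probabilities of a finite partition define an isometric submersion with bounded lifts onto the multinomial model, which has curvature $1/4$. So the constant is optimal. The Gaussian location family in dimension $d\ge2$ has curvature $0$, and the univariate Gaussian location–scale family has curvature $-1/2$. With its Fisher metric, neither is the base of an isometric SMG bundle on any open subset of $\mathcal M$.

## 4. A Dimension-Free Obstruction on Finite Sample Spaces

The simplex on $N$ outcomes has Fisher–Rao inradius of order $N^{-1/2}$. A tripod inside an inscribed ball therefore gives a bound that vanishes as $N\to\infty$. We instead let the submersion determine the center of the tripod.

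**Theorem 2 (The Finite-Alphabet Gap).** Let $\mathcal X$ be finite, let $d\ge2$, and let $\Pi:\mathcal M\to\mathbb R^d$ be $C^2$. If $I\preceq\Sigma_f\preceq\kappa I$ for all $f$, then
$$
\kappa\ge\Big(\frac{2}{\Upsilon(2/\sqrt3)}\Big)^2>1.03\qquad\text{and}\qquad\operatorname{diam}\Pi(\mathcal M)\ge2 .
$$

*Proof.* Let $N$ be the number of points of positive mass, and use the coordinates $\xi_j=\sqrt{P_f(\{j\})}$ on the positive orthant of the unit sphere in $\mathbb R^N$. Choose unit vectors $e_1,e_2,e_3\in\mathbb R^d$ at mutual angles $2\pi/3$. The $C^1$ vector fields $X_k=e_k^T\Sigma_f^{-1}\psi_f$ satisfy $d\Pi(X_k)=e_k$. They have Fisher–Rao norm at most $1$, hence speed at most $1/2$ in the coordinates $\xi$.

Fix $t<2/\sqrt3$ and $\delta>0$ with $\sqrt3\,t/2+\delta\sqrt N\le1$. Multiply the $X_k$ by a smooth cutoff with values in $[0,1]$ that is compactly supported in the open orthant and equals $1$ where all $\xi_j\ge\delta$. Let $\gamma_k$ be the resulting trajectories starting at $\xi$, and put
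$$
m_j(\xi)=\max_k\max_{0\le\tau\le t}\big(\xi_j-\gamma_{k,j}(\tau)\big)\ge0 .
$$
The vector $m(\xi)$ is continuous on the closed orthant. By the Cauchy–Schwarz inequality,
$$
|m|^2\le\sum_kt\int_0^t|\dot\gamma_k|^2\,d\tau\le\frac{3t^2}4 .
$$

By Brouwer's theorem, the map $\xi\mapsto(m+\delta\mathbf 1)/|m+\delta\mathbf 1|$ has a fixed point. Since $|m+\delta\mathbf 1|\le1$, this point satisfies $\xi_j\ge m_j+\delta$ for all $j$. Its three trajectories therefore stay where the cutoff equals $1$.

The endpoints lie within Fisher–Rao distance $t$ of the starting point, and their images are at mutual distances $\sqrt3\,t$. The map $\Pi$ is $\sqrt\kappa$-Lipschitz, so Lemma 1 gives $\sqrt3\,t\le\sqrt\kappa\,\Upsilon(t)$. Let $t\to2/\sqrt3$, and note that $\Upsilon(2/\sqrt3)=1.969\ldots$ ∎

## 5. Exact Solution of the Isometry Equation on a Thin Cube

### 5.1 Scales and Statement

Fix $0<\alpha<1/2$, and choose $b\in(1,3/2]$ with $\alpha(1+b)<1$. For $0<\varepsilon<1$ and $n\ge1$ put
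$$
\varepsilon_n=\varepsilon^{\,b^{n-1}},\qquad a_n=(\varepsilon_n/\varepsilon)^\alpha .
$$
Put $q_1=0$ and $q_n=a_{n-1}\varepsilon_n/\varepsilon_{n-1}$ for $n\ge2$. Then $\varepsilon_n\le a_n\le1$, and $a_n/\varepsilon_n$ increases with $n$. Direct substitution gives
$$
q_n\le\varepsilon_n^\sigma a_{n+1},\qquad \varepsilon_na_n\le\varepsilon_n^\sigma a_{n+1}^2,\qquad a_{n+1}\le\varepsilon_n^\sigma a_n,\tag{5.1}
$$
where $\sigma>0$ is the least of $(b-1)(1-\alpha(1+b))/b$, $\ 1-2\alpha$ and $\alpha(b-1)$.

Consider points $t=(t_0,t_1,\dots)$ of the cube
$$
\mathcal Q=[-1,1]^m\times\prod_{n\ge1}[-1,1]^d\subset\ell^\infty .
$$
The unscaled coordinates are $t_0$ and the $\varepsilon_nt_n$. For $w:\mathcal Q\to\mathbb R^d$, let $\partial_nw$ be the Jacobian matrix with respect to $t_n$. Put
$$
\mathsf Ew=\sum_{n\ge0}(\partial_nw)t_n,\qquad Jw=(w,\partial_0w,\mathsf Ew)\in\mathbb R^{M},\qquad M=d(m+2),
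$$
$$
\Gamma(w,w')=\sum_{n\ge1}\varepsilon_n^{-2}\operatorname{sym}\big(\partial_nw\,(\partial_nw')^T\big),
$$
where $\operatorname{sym}B=(B+B^T)/2$. In this section, $\|\cdot\|$ is the supremum over $\mathcal Q$ of the Euclidean or operator norm.

**Theorem 3 (Exact Solvability on the Cube).** Let $F$ be a smooth map from $\mathbb R^m\times\mathbb R^M$ to the symmetric $d\times d$ matrices, with $F(t_0,0)=I$. Let $0<\eta\le1$. For all sufficiently small $\varepsilon$ there is $w:\mathcal Q\to\mathbb R^d$, of class $C^\infty$ on the open unit ball of $\ell^\infty$, such that $dw=\sum_n\partial_nw\,dt_n$ and
$$
\Gamma(w,w)=F(t_0,Jw),\qquad\|Jw\|\le\eta,\qquad\varepsilon_n^{-1}\|\partial_nw\|\le\varepsilon_n^{\alpha-o(1)}\quad(n\to\infty).\tag{5.2}
$$

### 5.2 Proof of Theorem 3

Each correction loses derivatives. We control this loss by keeping all functions polynomial.

**Stage 1: Polynomial estimates.** We use two classical facts on a cube.

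- *Jackson's theorem* [16]: a fixed $C^\infty$ function is approximated by polynomials of degree $L$ with uniform error $O(L^{-k})$, for every $k$.
- *Markov's inequality* [17]: every first partial derivative of a polynomial $P$ of degree at most $L$ has supremum at most $L^2\|P\|$.

By Jackson's theorem there are symmetric-matrix-valued polynomials $F_n$ and $R_n^\pm$ with the following properties. The polynomial $F_n$ is within $\varepsilon_n^2$ of $F$ on $[-1,1]^{m+M}$. The polynomial $R_n^\pm(S)$ is within $\varepsilon_n^2$ of $S^{\pm1/2}$ for symmetric $S$ with $|S-I|\le1/2$. Their degrees are at most $k_n=k(\varepsilon_n)$, where $k(\tau)\ge2$ and $k(\tau)=\tau^{-o(1)}$ as $\tau\to0$.

Put $L_0=1$ and $L_n=5k_n^2L_{n-1}$, so that $L_n\ge n$. Since $\sum_{j\le n}\log(1/\varepsilon_j)\le\frac b{b-1}\log(1/\varepsilon_n)$, we have
$$
\frac{\log L_n}{\log(1/\varepsilon_n)}\longrightarrow0\tag{5.3}
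$$
both uniformly in $n$ as $\varepsilon\to0$, and as $n\to\infty$ for fixed $\varepsilon$.

At step $n$, write $X\lesssim Y$ if $\|X\|\le CL_n^CY$, where $C$ depends only on $m$, $d$ and $F$. By (5.3), an estimate $X\lesssim\varepsilon_n^\sigma Y$ implies $\|X\|\le Y/4$ once $\varepsilon$ is small, independently of $n$.

**Stage 2: The induction hypothesis.** Define the defect $\Delta(w)=F(t_0,Jw)-\Gamma(w,w)$. We construct polynomials $v_n(t_0,\dots,t_n)$ of degree at most $L_n$ such that, with $w_n=v_1+\dots+v_n$,
$$
\|v_n\|\le4\sqrt d\,\varepsilon_na_n,\qquad\|\Delta(w_n)-a_{n+1}^2I\|\le a_{n+1}^2/4.\tag{5.4}
$$
The second inequality holds for $w_0=0$. For small $\varepsilon$, the first inequality for $v_1,\dots,v_n$, together with Markov's inequality, gives
$$
\|Jw_n\|\le\sum_j\varepsilon_j^{1/2}\le\eta.\tag{5.5}
$$

Suppose that $w=w_{n-1}$ has been constructed. Only the $v_i$ with $i\ge j$ depend on $t_j$, so
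$$
\partial_jw\lesssim\varepsilon_ja_j\qquad(1\le j<n).\tag{5.6}
$$

**Stage 3: The linear correction.** Put
$$
S=a_n^{-2}\big(F_n(t_0,Jw)-\Gamma(w,w)-a_{n+1}^2I\big).
$$
By (5.1) and (5.4), $\|S-I\|\le1/2$. The symmetric matrices $A=a_nR_n^+(S)$ and $A'=a_n^{-1}R_n^-(S)$ do not depend on $t_n$. They have degree at most $k_n^2L_{n-1}$ and satisfy $\|A\|\le2a_n$ and $\|A'\|\le2/a_n$. Moreover,
$$
AA'-I\lesssim\varepsilon_n^2,\qquad\Delta(w)-a_{n+1}^2I-A^2\lesssim\varepsilon_n^2.\tag{5.7}
$$

Adding $\varepsilon_nAt_n$ to $w$ contributes the desired term $A^2$ to $\Gamma$. It also contributes the cross term
$$
T=2\Gamma(w,\varepsilon_nAt_n)=\sum_{k=1}^dt_{n,k}T_k .
$$
The $T_k$ are symmetric and independent of $t_n$. By (5.6), $T_k\lesssim q_na_n$.

**Stage 4: The quadratic correction.** The cross term is linear in $t_n$, so a quadratic term can cancel it. Put $U_k=A'T_kA'$ and
$$
Q_i=-\frac14\sum_{j,k=1}^d\big((U_k)_{ij}+(U_j)_{ik}-(U_i)_{jk}\big)\,t_{n,j}\,t_{n,k}.
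$$
Then
$$
\partial_nQ+(\partial_nQ)^T=-A'TA',\qquad Q\lesssim q_n/a_n\le\varepsilon_n^\sigma .
$$
Set $v=v_n=\varepsilon_nA(t_n+Q)$. Its degree is at most $4k_n^2L_{n-1}+L_{n-1}+2\le L_n$, and it satisfies the first inequality of (5.4).

Expanding $\Gamma(w+v,w+v)$ gives
$$
\begin{aligned}
\Delta(w+v)-a_{n+1}^2I={}&\big[\Delta(w)-a_{n+1}^2I-A^2\big]-\big[T-AA'TA'A\big]\\
&+\big[F(t_0,Jw+Jv)-F(t_0,Jw)\big]\\
&-2\Gamma(w,\varepsilon_nAQ)-A\,\partial_nQ\,(\partial_nQ)^TA-\sum_{1\le j<n}\varepsilon_j^{-2}\,\partial_jv\,(\partial_jv)^T .
\end{aligned}
$$
The first line is $\lesssim\varepsilon_n^2$ by (5.7). The second is $\lesssim\varepsilon_na_n$, by (5.5) and the Lipschitz continuity of $F$ on the cube. Each term of the third is $\lesssim q_n^2$, by (5.6), the bound $AQ\lesssim q_n$, and the inequality $\varepsilon_na_n/\varepsilon_j\le q_n$ for $j<n$.

By (5.1), the whole expression is $\lesssim\varepsilon_n^\sigma a_{n+1}^2$. This proves the second inequality of (5.4) and closes the induction.

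**Stage 5: Convergence.** Now fix $\varepsilon$. For each $k$, the $k$-th Fréchet derivative of $v_n$ has norm at most
$$
\big((m+dn)L_n^2\big)^k\|v_n\|\le\varepsilon_n^{1+\alpha-o(1)}.
$$
Hence $w=\sum_nv_n$ converges uniformly with all its derivatives, and
$$
\sum_{n\ge j}\|\partial_jv_n\|\le\varepsilon_j^{1+\alpha-o(1)} .
$$
This gives the formula for $dw$ and the last estimate in (5.2). By dominated convergence, $\Gamma(w_n,w_n)\to\Gamma(w,w)$ and $Jw_n\to Jw$. Finally, $\Delta(w_n)\to0$ by (5.4). ∎

### 5.3 Summary

Coordinates of width $\varepsilon_n$ enter the solution with coefficients at most about $\varepsilon_n^\alpha$, for any $\alpha<1/2$. The next section realizes them by functionals whose influence functions have $L^p$ norm about $\varepsilon_n^{2/p-1}$. The resulting series converges when $1-2/p<\alpha$, which allows every $p<4$.

## 6. Thin Coordinates on the Orlicz Manifold

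The square root of the probability of a small cell is small at a given density, but not at all densities. We modify it so that it is uniformly small and keeps exactly the same covariance structure.

### 6.1 Unit Coordinates and Saturation

**Definition 2.** A smooth real function $y$ on an open subset of $\mathcal M$ is a *unit coordinate carried by* $B\subset\mathcal X$ if its influence function is $\frac12(e-y)$, where $e=e_f$ vanishes off $B$ and $\mathbb E_fe^2=1$. Necessarily $\mathbb E_fe=y$. We call $e$ its *direction*.

We use four facts, each verified by the chain rule.

- **(U1)** For $\mu(A)>0$, the function $x_A=\sqrt{P_f(A)}$ is a unit coordinate with direction $\mathbf 1_A/x_A$.
- **(U2)** Unit coordinates with orthogonal directions have efficient covariance $\frac14(\delta_{ij}-y_iy_j)$. This applies when their carriers are disjoint.
- **(U3)** Suppose that $y$ is carried by $B$ and $y^2<P_f(B)$. Then $\zeta=\sqrt{P_f(B)-y^2}$ is a unit coordinate. Its direction $(\mathbf 1_B-ye)/\zeta$ is orthogonal to $e$.
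- **(U4)** Suppose that $y_1,\dots,y_k$ have orthogonal directions $e_i$, and that $G$ is smooth and positively $1$-homogeneous with $|\nabla G|=1$. By Euler's identity, $G(y_1,\dots,y_k)$ is a unit coordinate with direction $\sum_i(\partial_iG)e_i$.

Put $c=16/\sqrt{257}$ and $\rho=1/\sqrt{257}$, so that $c^2+\rho^2=1$.

**Lemma 3 (Saturation).** Let $0<\delta<1$. On the cone
$$
\{(x,y,z)\in\mathbb R^3:\ z>0,\ |y|<z\tan(\delta/200)\}
$$
there is a smooth, positively $1$-homogeneous function $G_\delta$ such that
$$
|\nabla G_\delta|=1,\qquad|G_\delta|<|(x,y,z)|\sin\delta,\qquad G_\delta=cx+\rho y\ \text{ where }|x|\le\delta z/6 .
$$

*Proof.* On the unit sphere use the coordinates $X=x/z$ and $Y=y/z$, in which great circles are straight lines. The domain is a strip on which $|Y|<\delta/100$. Choose a smooth function $\chi$ that equals $16$ on $[-\delta/3,\delta/3]$, vanishes outside $[-2\delta/3,2\delta/3]$, and satisfies $|\chi'|\le96/\delta$.

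For each $Y$, the map $\tau\mapsto\tau+\chi(\tau)Y$ is a diffeomorphism of $\mathbb R$. Thus the geodesic segments $X=\tau+\chi(\tau)Y$ foliate the strip. Let $V$ be their spherical unit tangent field, directed toward increasing $Y$. A geodesic unit field satisfies $dV^\flat(V,\cdot)=0$, so in dimension two $V^\flat$ is closed. Hence $V=\nabla u$ for a function $u$ with $u(0,0,1)=0$. Extend $u$ homogeneously of degree $0$, and put $G_\delta=|(x,y,z)|\sin u$. Then $|\nabla G_\delta|=1$.

Where $|X|\ge2\delta/3$, the field $V$ is perpendicular to the equator $Y=0$. So $|u|\le2\delta/3$ on the equator. Every point of the strip is joined to the equator by a meridian arc in the strip of length less than $\delta/200$. Therefore $|u|<\delta$.

Where $|X|\le\delta/6$, we have $\tau=X-16Y\in[-\delta/3,\delta/3]$. All these segments head toward the point $(c,\rho,0)$. Hence $u=\arcsin(cx+\rho y)$ on that part of the sphere. ∎

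### 6.2 Global Coordinates of Prescribed Width

We treat two settings together.

- **Setting (a).** The space $\mathcal X$ contains infinitely many disjoint sets of positive measure. Put $\mathcal U=\mathcal M$ and $\alpha=1/4$.
- **Setting (b).** The measure $\mu$ is nonatomic, $2<p<4$, and $s>(3p-4)/(4-p)$. Put $\mathcal U=\mathcal M_s$.

In setting (b), the condition on $s$ says that $\frac{s+1}{s-1}(1-\frac2p)<\frac12$. We can therefore choose $\lambda$ and $\alpha$ with
$$
\lambda(1-1/s)>1,\qquad\beta:=\lambda(1+1/s)(1-2/p)<\alpha<1/2 .
$$

In both settings, fix disjoint sets $B_1,\dots,B_m$ of positive measure. We require that the complement $\mathcal X'$ of their union still contains infinitely many disjoint sets of positive measure. Put $t_0(f)=(x_{B_1},\dots,x_{B_m})$.

**Lemma 4 (Thin Coordinates).** For every $0<\varepsilon<1$ there are unit coordinates $y_{n,i}$ on $\mathcal U$, indexed by $n\ge1$ and $1\le i\le d$, with disjoint carriers in $\mathcal X'$, such that
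$$
t(f)=\big(t_0(f),\ y_1(f)/\varepsilon_1,\ y_2(f)/\varepsilon_2,\ \dots\big),\qquad y_n=(y_{n,i})_{i\le d},
$$
is a smooth map from $\mathcal U$ into the open unit ball of $\ell^\infty$. In setting (b), the direction of $y_{n,i}$ has $L^p(f)$ norm at most $C(f)\varepsilon_n^{-\beta}$.

*Proof.* **Stage 1: The cells.** Write $\nu=(n,i)$, and put $\delta_{\nu,l}=200^{-l}\varepsilon_n$ for $l\ge0$. Choose pairwise disjoint sets $Z_\nu,A_{\nu,l}\subset\mathcal X'$ of positive measure as follows.

- In setting (a), require $\mu(A_{\nu,l})\le(\delta_{\nu,l}\,\mu(Z_\nu))^{n+l}$. This is possible because the measures of infinitely many disjoint sets tend to zero.
- In setting (b), take $\mu(Z_\nu)=c_02^{-n}$ and $\mu(A_{\nu,l})=c_0\delta_{\nu,l}^{2\lambda}$, with $c_0>0$ small.

Put $x_{\nu,l}=x_{A_{\nu,l}}$ and $z_\nu=x_{Z_\nu}$. There is $\gamma>0$ such that every point of $\mathcal U$ has a neighborhood on which, for some $C$,
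$$
x_{\nu,l}\le C\delta_{\nu,l}^{1+\gamma}z_\nu\qquad\text{for all }\nu,l.\tag{6.1}
$$
In setting (a), (2.2) gives this with $\gamma=1$ when $n+l$ is large, and the finitely many other indices are absorbed in $C$. In setting (b), it follows from (2.1) with $2\gamma=\lambda(1-1/s)-1$, since $2^{-n}=\varepsilon_n^{o(1)}$.

On such a neighborhood, all but finitely many pairs $(\nu,l)$ therefore satisfy
$$
x_{\nu,l}\le\delta_{\nu,l}\,z_\nu/6.\tag{6.2}
$$

**Stage 2: Derivative bounds.** In the chart at $f$ we have $x_A=(I_A/I_{\mathcal X})^{1/2}$, where $I_A(u)=\mathbb E_f[\mathbf 1_Ae^u]$. Let $\|u\|_\Phi\le1/2$, $\|v_i\|_\Phi\le1$ and $q>1$. Then $1\le I_{\mathcal X}\le2$, and Hölder's inequality gives
$$
|D^jI_A(v_1,\dots,v_j)|\le I_A^{1-1/q}\,\mathbb E_f\big[e^u|v_1\cdots v_j|^q\big]^{1/q}\le C_{j,q}I_A^{1-1/q}.
$$
By the chain rule, $\|D^kx_A\|\le C_{k,q}\,x_A^{1-2k/q}$ uniformly in $A$. Taking $q$ large and using (6.1), we obtain locally
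$$
\|D^kx_{\nu,l}\|\le C_k\delta_{\nu,l}\qquad\text{for all }\nu,l.\tag{6.3}
$$

**Stage 3: The recursion.** Fix $\nu$ and omit it from the notation. Put $D_l=Z\cup\bigcup_{j\ge l}A_j$ and $r_l=x_{D_l}$. On a neighborhood as above, choose $l_0$ such that (6.2) holds for all $l\ge l_0$. For these $l$ define
$$
y^{(l)}=c\sum_{j\ge l}\rho^{\,j-l}x_j .\tag{6.4}
$$
By (6.3), the series converges with all its derivatives. Since $c^2\sum_{j\ge0}\rho^{2j}=1$, it is a unit coordinate carried by $D_l$. It satisfies $|y^{(l)}|\le\delta_lz/5<r_l\sin\delta_l$.

For $l<l_0$ define, by downward induction,
$$
y^{(l)}=G_{\delta_l}\big(x_l,\ y^{(l+1)},\ \zeta_{l+1}\big),\qquad\zeta_{l+1}=\sqrt{r_{l+1}^2-(y^{(l+1)})^2}.\tag{6.5}
$$
The bound $|y^{(l+1)}|<r_{l+1}\sin\delta_{l+1}$ places the argument in the cone of Lemma 3, and the argument has norm $r_l$. By (U3), (U4) and Lemma 3, $y^{(l)}$ is a unit coordinate carried by $D_l$, and $|y^{(l)}|<r_l\sin\delta_l$.

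For $l\ge l_0$, the Cauchy–Schwarz inequality gives $\zeta_{l+1}\ge z$. By (6.2), $G_{\delta_l}$ is then evaluated in its linear region, so the functions (6.4) also satisfy (6.5). The construction is therefore independent of $l_0$, and the local definitions agree on overlaps.

Put $y_\nu=y^{(0)}$. It is smooth on $\mathcal U$, and $|y_\nu|<\varepsilon_n$.

**Stage 4: Joint smoothness and moments.** Locally we may take $l_0=0$ for all but finitely many $\nu$. For those $\nu$ we have $|y_\nu|/\varepsilon_n\le1/5$, and (6.3) gives $\|D^k(y_\nu/\varepsilon_n)\|\le2C_k$. These bounds are uniform in $\nu$. Hence $t$ is smooth as a map into $\ell^\infty$, and its values lie in the open unit ball.

In setting (b), (2.1) shows that the direction of $x_{\nu,l}$ has $L^p(f)$ norm
$$
x_{\nu,l}^{2/p-1}\le C(f)\,\delta_{\nu,l}^{-\beta}.
$$
Since $200^\beta\rho<\sqrt{200/257}<1$, the direction of (6.4) has norm at most $C'(f)\delta_{\nu,l}^{-\beta}$. Each step (6.5) takes a linear combination of the previous direction and two indicator functions. Only finitely many such steps occur at a given $f$, so the stated bound follows. ∎

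## 7. Universal Realization of the Base Manifold

### 7.1 Approximation of Short Maps

Let $\mathcal K=\{y\in[0,\infty)^m:|y|\le1\}$, which contains every $t_0(f)$. A smooth map $\Pi_0$ from a neighborhood of $\mathcal K$ to $\mathcal N$ is *strictly short* if
$$
\tfrac14\,d\Pi_0\,(I-yy^T)\,d\Pi_0^T\prec g^{-1}(\Pi_0(y))\qquad\text{for all }y\in\mathcal K .
$$
By (U2), the left side is the efficient covariance of $\Pi_0\circ t_0$.

**Theorem 4 (Isometric Approximation).** If $\Pi_0$ is strictly short, then $\Pi_0\circ t_0$ is a uniform limit of $C^\infty$ isometric submersions $\mathcal U\to\mathcal N$. In setting (b) they can be taken of order $p$.

*Proof.* The bundle $\Pi_0^*T\mathcal N$ is trivial over a convex neighborhood of $\mathcal K$. By strict shortness there are smooth isomorphisms $N(y):\mathbb R^d\to T_{\Pi_0(y)}\mathcal N$, defined near $\mathcal K$, with
$$
NN^T=4g^{-1}-d\Pi_0(I-yy^T)d\Pi_0^T .
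$$
Put $\Theta(y,w)=\exp_{\Pi_0(y)}(N(y)w)$. Near $\mathcal K\times\{0\}$ the partial derivative $\Theta_w$ is invertible. There, put $H=\Theta_w^{-1}\Theta_y$ and
$$
F_0(y,w,P,E)=4\Theta_w^{-1}g^{-1}(\Theta)\Theta_w^{-T}-(H+P)(H+P)^T+(Hy+E)(Hy+E)^T .
$$
The choice of $N$ gives $F_0(y,0,0,0)=I$. Multiplying $F_0-I$ by a cutoff gives a globally defined smooth $F$ with $F(\cdot,0)=I$ and $F=F_0$ near $\mathcal K\times\{0\}$.

Take $\eta$ so small that $F=F_0$ on $\mathcal K\times\{|J|\le\eta\}$. Let $\varepsilon$ and $w$ be given by Theorem 3, and let $t(f)$ be given by Lemma 4. Define
$$
\Pi(f)=\Theta\big(t_0(f),\,w(t(f))\big).
$$
This map is smooth and lies within $O(\eta)$ of $\Pi_0\circ t_0$.

Let $\psi^{(0)}$ be the influence function of $t_0$, and let $\psi^{(n)}$ be that of $y_n$. By the chain rule, $\Pi$ has influence function
$$
\psi_f=\Theta_w\Big[(H+\partial_0w)\psi^{(0)}+\sum_{n\ge1}\varepsilon_n^{-1}(\partial_nw)\psi^{(n)}\Big].
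$$
By (5.2), the series converges absolutely in $L^2(f)$. In setting (b), its $n$-th term has $L^p(f)$ norm at most $C(f)\varepsilon_n^{\alpha-\beta-o(1)}$, so it also converges in $L^p(f)$.

All the coordinates have disjoint carriers. Hence (U2) gives
$$
4\Theta_w^{-1}\Sigma_f\Theta_w^{-T}=(H+\partial_0w)(H+\partial_0w)^T+\Gamma(w,w)-(Ht_0+\mathsf Ew)(Ht_0+\mathsf Ew)^T .
$$
Substituting $\Gamma(w,w)=F_0(t_0,Jw)$ yields $\Sigma_f=g^{-1}(\Pi(f))$. ∎

### 7.2 Every Geometry Is a Base

**Theorem 5 (Universal Realization).** Let $(\mathcal N,g)$ be a complete, connected, smooth Riemannian manifold. Let $o\in\mathcal N$, $0<R<\pi/2$ and $R'>R$.

**(a)** If $\mathcal X$ contains infinitely many disjoint sets of positive measure, there is a $C^\infty$ isometric submersion $\Pi:\mathcal M\to\mathcal N$ whose image satisfies
$$
\overline B(o,R)\subset\mathcal B\subset B(o,R').
$$

**(b)** If $\mu$ is nonatomic, $2<p<4$ and $s>(3p-4)/(4-p)$, there is such a submersion of order $p$ with domain $\mathcal M_s$.

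*Proof.* We construct a strictly short map that covers $\overline B(o,R)$ in a way that survives small perturbations.

Since $\int_{1/\sqrt2}^12(1-y^2)^{-1/2}dy=\pi/2>R$, there are numbers $1/\sqrt2<y_-<y_+<1$ and a smooth $\varphi:\mathbb R\to[0,R]$ such that
$$
\varphi=0\text{ on }(-\infty,y_-],\qquad\varphi=R\text{ on }[y_+,\infty),\qquad\tfrac14\varphi'(y)^2(1-y^2)<1 .
$$
Fix a closed ball $Z=\overline B(z_0,r)$ inside $\{z\in(0,\infty)^d:|z|^2<1-y_+^2\}$. Identify $T_o\mathcal N$ isometrically with $\mathbb R^d$. Put $\Xi(v,w)=\exp_{\exp_ov}(\tau_vw)$, where $\tau_v$ is parallel transport along the radial geodesic.

Given $\kappa>0$ and vectors $v_1,\dots,v_k$ of length at most $1$, take $m=k+d$ and define
$$
\Pi_0(y_1,\dots,y_k,z)=\Xi\Big(\sum_i\varphi(y_i)v_i,\ \kappa(z-z_0)\Big).
$$
Near any point of $\mathcal K$, at most one term of the sum is nonzero, because $y_->1/\sqrt2$. The covariance of $\Pi_0$ therefore depends only on $(y_i,z,v_i,\kappa)$ for a single $i$. At $\kappa=0$ its norm is at most $\frac14\varphi'(y_i)^2(1-y_i^2)<1$. By compactness, $\Pi_0$ is strictly short for all small $\kappa$, independently of $k$ and of the $v_i$.

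Fix such a $\kappa$, with $2\kappa<R'-R$ and with $2\kappa r$ less than the injectivity radius on $\overline B(o,R)$. Then choose the $v_i$ so that the points $o_i=\exp_o(Rv_i)$ are $\kappa r/2$-dense in $\overline B(o,R)$.

For each $i$ there is a continuous family $(f_z)_{z\in Z}$ of densities, constant on each $B_j$ and on $\mathcal X'$, such that $t_0(f_z)$ has $i$-th coordinate $y_+$ and last $d$ coordinates $z$. In suitable normal coordinates at $o_i$,
$$
\Pi_0(t_0(f_z))=\kappa(z-z_0).
$$

Let $\Pi$ be a sufficiently close approximation from Theorem 4. In these coordinates, $\Pi(f_z)$ differs from $\kappa(z-z_0)$ by less than $\kappa r/2$. By Brouwer's theorem, its image contains $\overline B(o_i,\kappa r/2)$. Hence $\mathcal B\supset\overline B(o,R)$.

Finally, $\Pi_0(\mathcal K)\subset\overline B(o,R+2\kappa)$, so a close enough approximation has $\mathcal B\subset B(o,R')$. ∎

**Remark (Optimality of the Radius).** The image of any isometric submersion on $\mathcal M$ or $\mathcal M_s$ has diameter at most $\pi$. Indeed, two densities with bounded logarithm are joined by a smooth great-circle arc of length less than $\pi$. For general $f$, let $u_k$ be the truncation of $u=\log f$ at $\pm k$. The exponential segment from $u$ to $u_k$ stays in the domain, and its length is at most
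$$
C\Big(\int(1+f)(u-u_k)^2\,d\mu\Big)^{1/2}\longrightarrow0 .
$$
So Theorem 5 fails for $\mathcal N=\mathbb R^d$ whenever $R>\pi/2$.

**Example 2 (A Blessing of Infinite Dimensionality).** Take $\mathcal N=\mathbb R^d$ with $d\ge2$. Let $\mathcal X$ be the set of all finite token strings, each with positive mass. Theorem 5(a) gives a smooth functional on all of $\mathcal M$ with $\Sigma_f=I$ everywhere, and its range can have arbitrarily small diameter. If the string length is capped at any finite value, Theorem 2 forces an eigenvalue ratio above $1.03$ and, when $\Sigma_f\succeq I$, a range of diameter at least $2$. The infinite-dimensional theory is therefore not the limit of the finite ones.

**Example 3 (Closed Bases).** Every closed connected Riemannian manifold of radius less than $\pi/2$ is the base of an isometric submersion from $\mathcal M$ in setting (a). This includes suitably scaled flat tori and hyperbolic manifolds. In dimension at least two, Theorem 1 shows that their influence functions have infinite fourth moment at a generic density. At such a density, SID has no orthogonal complement in the Orlicz tangent space.

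## 8. Conclusion and Future Research Directions

The isometric-lift hypothesis of SMG forces base curvature at least $1/4$ when the lifts have four moments. With any smaller number of moments it places no local restriction on the base. On finite sample spaces, the obstruction to a Euclidean base persists quantitatively, however many outcomes there are. Three questions remain open.

### Frontier 1: Higher Moments on the Whole Manifold

Theorem 5 gives order $2$ on $\mathcal M$, and any order $p<4$ on $\mathcal M_s$. Since Theorem 1 applies to every open set, this proves that its exponent is sharp. We have not obtained universal realization of order $p>2$ on all of $\mathcal M$.

### Frontier 2: The Finite-Alphabet Constant

Theorem 2 gives a gap independent of the number of outcomes, but we do not know its optimal value.

### Frontier 3: Bases Above the Threshold

Theorem 1 gives a necessary condition at order $4$. We have not characterized the metrics that occur at that order, or those that occur with Orlicz lifts.
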